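# The range of validity of the tangent cone test for error bounds of convex systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex constrained system in a Banach space has a global error bound if its linearizations at the solutions satisfy a tangent cone estimate with a common constant. We determine how far this theorem extends. Among metrizable topological vector spaces, it holds for a suitable F-norm exactly in Banach spaces. Restricted to precompact solution sets, it holds exactly in Fréchet spaces. Among Banach spaces, a constant depending on the solution always yields a local error bound somewhere exactly in finite dimension. In each negative case we construct a system that passes the test and violates a prescribed Lipschitz, Hölder or weaker bound near every solution. For $m\ge2$ linear inequalities in a $p$-normed space, the test loses at most the factor $(m-1)^{1/p-1}$, and this factor is best possible.

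**Keywords:** error bounds, constrained convex system, tangent cone, F-space, quasi-norm.

## 1. Introduction

Let $X$ and $Y$ be real metrizable topological vector spaces, with distances given by F-norms (see Section 2). Let $C\subset X$ be closed and convex, and let $S\colon X\rightrightarrows Y$ have a closed convex graph. By a *system* we mean such data, $Y$ included, with a nonempty solution set

$$M=C\cap S^{-1}(0).\tag{1}$$

Its residual, and the residual of its linearization at $u\in M$, are

$$r(x)=\max\{d(x,C),\,d(0,S(x))\},\qquad r_u(h)=\max\{d(h,T_C(u)),\,d(0,DS(u,0)(h))\}.$$

A *convex inequality* $f\le0$, with $f$ lower semicontinuous, proper and convex, is the case $C=X$, $Y=\mathbb R$, $S(x)=[f(x),\infty)$.

The system has a global error bound with constant $\gamma$ if

$$d(x,M)\le\gamma\, r(x)\quad\text{for all }x\in X.\tag{2}$$

A *modulus* is a nondecreasing function $\omega\colon[0,\infty]\to[0,\infty]$ with $\omega(t)\to0$ as $t\to0$. The system has an *$\omega$-error bound* at $\bar x\in M$ if $d(x,M)\le\gamma\,\omega(r(x))$ for some $\gamma>0$ and all $x$ near $\bar x$. For $\omega(t)=t$ this is the usual local error bound.

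We say that the system *passes the test* with constant $\gamma>0$ if

$$d(h,T_M(u))\le\gamma\, r_u(h)\quad\text{for all }u\in M,\ h\in X.\tag{3}$$

It passes the *pointwise test* if (3) holds with a finite constant $\gamma(u)$ depending on $u$.

For a Banach space $X$ and a normed space $Y$, Song (2007, Theorems 1 and 2) proved that the test characterizes global error bounds, and gave a local version; see also Zheng and Ng (2007). Criteria of this type had been carried from $\mathbb R^n$ (Lewis and Pang, 1998) to reflexive spaces (Zălinescu, 2002) and to Banach spaces (Burke and Deng, 2002; Ng and Zheng, 2004). Recent primal criteria (Wei, Théra and Yao, 2023; Han, 2026) are also set in normed spaces. Condition (3), however, involves no linear functionals, and it makes sense even in $L_p[0,1]$ with $p<1$. We ask whether the class of spaces can be enlarged, and whether the constant can be allowed to vary.

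The closest results on the first question concern closed convex sets without support points. Klee (1958a, 1963) found such sets in an incomplete normed space and in $\mathbb R^{\mathbb N}$, and further examples are due to Peck (1968) and Borwein and Tingley (1985). Fonf (1994) constructed one in every separable incomplete normed space. Without local convexity, support points do not decide the question. The positive cone of $L_p[0,1]$, $p<1$, has none, yet it equals its tangent cone at $0$. In $\ell_p$, every compact convex set is the intersection of its supporting half-spaces, yet we shall see that the test fails there for compact solution sets when $p<1$.

On the second question, it is known that pointwise qualification conditions can hold in finite dimension while a linear error bound fails at some solution (Bauschke, Borwein and Tseng, 2000).

In this paper we prove the following.

- The test implies the global error bound, for a suitable F-norm on $X$, if and only if $X$ is a Banach space (Theorem 2).
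- The same holds for all systems with precompact solution set if and only if $X$ is a Fréchet space (Theorem 3).
- In a Banach space $X$, the pointwise test always implies a local error bound at some solution if and only if $\dim X<\infty$ (Theorem 4).

For each prescribed modulus $\omega$, the counterexamples can be chosen to have no $\omega$-error bound at any solution. Theorem 2 rests on a geometric result, Theorem 1: every separable metrizable topological vector space that is not a Banach space has a proper closed convex subset all of whose tangent cones are the whole space. Section 4 gives sharp constants in quasi-normed spaces.

## 2. Notations and basic results

An *F-norm* on $X$ is a function $|\cdot|$ such that $|x+y|\le|x|+|y|$, $|tx|\le|x|$ for $-1\le t\le1$, and $d(x,y)=|x-y|$ is a metric inducing the topology. Every metrizable topological vector space has one. Put $B_\varepsilon=\{x\mid |x|<\varepsilon\}$ and $d(x,\emptyset)=\infty$.

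We call $X$ a Banach space if its topology comes from a complete norm, and a Fréchet space if it is complete and locally convex. Boundedness is meant in the sense of topological vector spaces. We use the open mapping theorem and the separation of an open convex set from a disjoint convex set. Neither requires local convexity (Rudin, 1991).

For a convex set $M$ and $u\in M$, the tangent cone is $T_M(u)=\operatorname{cl}\operatorname{cone}(M-u)$. The graph of $DS(u,0)$ is $T_{\operatorname{gr}S}(u,0)$. For an inequality with $f$ continuous and $f(u)=0$, we have $r_u(h)=[f'(u,h)]_+$. A *support point* of $M$ is a point at which a nonzero $x^*\in X^*$ attains its maximum over $M$.

Convexity gives $r_u(x-u)\le r(x)$. So the test at a point $u$ implies

$$d(x-u,T_M(u))\le\gamma\, r(x)\quad\text{for all }x\in X.\tag{4}$$

Define

$$|x|_c=\inf\{\varepsilon>0\mid x\in\operatorname{co}B_\varepsilon\},$$

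and let $d_c$ be the corresponding distance. This function is subadditive, $|\cdot|_c\le|\cdot|$, and its open balls are the sets $\operatorname{co}B_\varepsilon$. It defines a locally convex topology with the same dual $X^*$ (see Kalton, Peck and Roberts, 1984). That topology is Hausdorff if and only if $X^*$ separates points. It is the original topology if and only if $X$ is locally convex.

If $X$ is complete and $\sum|x_n|<\infty$, then $\lambda\mapsto\sum\lambda_nx_n$ is continuous on the compact cube $[-1,1]^{\mathbb N}$, by uniform convergence.

The first lemma is contained in Lemma 1 of Song (2007), where it is traced to Ng and Yang (2002).

**Lemma 1.** *Let $M$ be a nonempty closed convex subset of a Banach space, with distances measured in the norm. Then $d(x,M)=\sup_{u\in M}d(x-u,T_M(u))$ for all $x$.*

**Lemma 2.** *Let $X\neq\{0\}$ be complete and separable. There is a compact convex symmetric set $E\subset X$ with dense span such that:*

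(a) *every $T_E(u)$ is $X$ or a closed half-space, and $d(h,T_E(u))=d_c(h,T_E(u))$ for all $h$;*

(b) *if $\dim X=\infty$, the extreme points of $E$ are dense in $E$.*

*Proof.* Choose $(e_k)$ with dense span and $\sum|e_k|<\infty$. Define $A\colon\ell_2\to X$ by $Aa=\sum a_ke_k$. On the unit ball, $A$ is continuous from the weak topology to $X$, so in particular $A$ is continuous. Let $H=(\ker A)^\perp$, with closed unit ball $U$, and put $E=A(U)$. This set is compact, convex and symmetric, and $A|_H$ is injective with dense range.

(a) Let $u=Aa$ with $a\in U$. The cone $T_U(a)$ contains a half-space $H_0+\mathbb R_+b$ of $H$, where $H_0$ is a closed hyperplane. Hence $T_E(u)\supset L+\mathbb R_+Ab$, where $L=\operatorname{cl}A(H_0)$. The subspace $L+\mathbb R\,Ab$ is closed and dense, so $L$ is $X$ or a closed hyperplane. A convex cone that contains a closed half-space is that half-space or $X$. This proves the first assertion.

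Now let $T=\{x^*\le0\}$ and $h-w\in T$, where $w$ is a convex combination of points $w_i\in B_\varepsilon$. Then $h-w_i\in T$ for some $i$. Thus $d(h,T)\le d_c(h,T)$, and the reverse inequality is clear.

(b) The unit sphere of $H$ is weakly dense in $U$. By injectivity, $A$ maps it to extreme points of $E$. ■

**Lemma 3.** *Let $X$ be separable and incomplete. There is a nonempty precompact closed convex set $M\subset X$ with $T_M(u)=X$ for all $u\in M$.*

*Proof.* Let $\hat X$ be the completion, and let $(e_k)$ have dense span in $X$. Choose $t_n\in(0,1)$ with $\sum_{k\le n}|t_ne_k|<2^{-n}$, and put

$$y_n=\sum_{k=1}^n t_n^ke_k,\qquad y=\sum_ny_n\in\hat X,\qquad V_n=\{z\in\hat X\mid |t_n^{-n}z|<2^{-n}\}.$$

The proper subspace $X$ has empty interior in $\hat X$, so there is $z_1\in V_1$ with $y+z_1\notin X$. Given $z_n\in V_n$, density provides $w_n\in X\cap V_n$ with $z_{n+1}:=z_n-w_n\in V_{n+1}$. The vectors $x_n=y_n+w_n$ belong to $X$ and satisfy

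$$\sum|x_n|<\infty,\qquad s:=\sum x_n=y+z_1\notin X.$$

Moreover, for $k\le n$,

$$\Big|\,t_n^{-k}\Big(x_n-\sum_{i<k}t_n^ie_i\Big)-e_k\Big|\le\sum_{k<i\le n}|t_n^{i-k}e_i|+|t_n^{-k}w_n|<2^{1-n}.\tag{5}$$

The set $K=\{\sum\lambda_nx_n\mid\lambda\in[-1,1]^{\mathbb N}\}$ is compact and convex in $\hat X$. Put $M=K\cap X$, which contains $0$.

Let $u=\sum\lambda_nx_n\in M$ and $T=T_M(u)$. If $\lambda_n=1$ for all large $n$, then $s-u\in X$, which is false. So $\lambda_n<1$ for infinitely many $n$. For these $n$ we have $u+(1-\lambda_n)x_n\in M$, and hence $x_n\in T$. Likewise $-x_n\in T$ for infinitely many $n$.

Suppose that $\pm e_i\in T$ for all $i<k$. Since $T$ is a closed convex cone, (5) along these two subsequences gives $\pm e_k\in T$. By induction, $T=X$. ■

Call $u\in M$ a *$Q$-exit point* of $M$ if there is $q\in Q$ such that $u+tq\notin M$ for all $t>0$.

**Lemma 4.** *Let $M\subset X$ be nonempty, separable, closed and convex. Let $Q$ be bounded and convex, with $0\in Q\subset T_M(u)$ for all $u\in M$, and suppose that the $Q$-exit points are dense in $M$. Then for every modulus $\omega$ there is a convex inequality with solution set $M$ which passes the test with every $\gamma>0$ and has no $\omega$-error bound at any solution.*

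*Proof.* Choose exit points $u_n$, with directions $q_n\in Q$, so that every tail of $(u_n)$ is dense in $M$. The points $x_n=u_n+2^{-n}q_n$ lie outside $M$ and cluster at every point of $M$. Choose a decreasing sequence $\varepsilon_n\in(0,1]$ with

$$n\,\omega(\varepsilon_n)<d(x_n,M).\tag{6}$$

The function $\psi(t)=\sup_k\varepsilon_k[t-2^{-k}]_+$ is convex and nondecreasing. It satisfies $\psi(0)=0$, $\psi(t)>0$ for $t>0$, and $\psi(2^{-n})\le\varepsilon_n$. The closure of the convex set

$$\{(m+tq,s)\mid m\in M,\ q\in Q,\ t\ge0,\ s\ge\psi(t)\}$$

is the epigraph of a lower semicontinuous convex function $f\ge0$ that vanishes on $M$.

If $f(x)=0$, then $x=\lim(m_j+t_jq'_j)$ with $m_j\in M$, $q'_j\in Q$ and $\psi(t_j)\to0$. Hence $t_j\to0$, and $x\in M$ because $Q$ is bounded. So the solution set is $M$.

For $u\in M$ we have $\operatorname{epi}f\subset(u+T_M(u))\times\mathbb R$. Therefore $r_u(h)=\infty$ whenever $h\notin T_M(u)$, and (3) holds for every $\gamma>0$. Finally, $f(x_n)\le\varepsilon_n$, so (6) excludes an $\omega$-error bound at each point of $M$. ■

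## 3. Main results

We begin with the geometric statement.

**Theorem 1.** *For a separable metrizable topological vector space $X$, the following are equivalent:*

(i) *$X$ is not a Banach space;*

(ii) *there is a nonempty closed convex set $M\ne X$ with $T_M(u)=X$ for all $u\in M$.*

*Proof.* (ii) ⇒ (i) follows from Lemma 1.

(i) ⇒ (ii). By Lemma 3 we may assume that $X$ is complete. Let $E$ be given by Lemma 2. We first find a nonempty closed convex set $M_0\ne X$ without support points.

*Case 1: some $e\ne0$ is annihilated by $X^*$.* Scale $e$ so that $e\notin E$. Then $e+E$ is a compact convex set that omits $0$, so $M_0=\mathbb R_+(e+E)$ is a closed convex cone. It omits $-e$, since otherwise $0$ would be a convex combination of $e$ and another point of $e+E$. Every nonzero $x^*\in X^*$ is positive somewhere on $E$, and is therefore unbounded above on $M_0$.

*Case 2: $X^*$ separates points and $X$ is not locally convex.* The space $(X,|\cdot|_c)$ is separable, and it is incomplete by the open mapping theorem. Apply Lemma 3 to it and call the resulting set $M_0$. It is closed in $X$. It has no support points because every $x^*\in X^*$ is $|\cdot|_c$-continuous.

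*Case 3: $X$ is a non-normable Fréchet space.* By the theorem of Eidelheit (1936), there is a continuous linear surjection $\pi\colon X\to\mathbb R^{\mathbb N}$. For $\xi\in\mathbb R^{\mathbb N}$, let $A_n(\xi)$ be the tridiagonal matrix with diagonal $\xi_1,\dots,\xi_n$ and with ones next to the diagonal. Put

$$J=\{\xi\mid A_n(\xi)\text{ is positive semidefinite for all }n\}.$$

This is a proper closed convex set containing $(2,2,\dots)$.

Let $\xi\in J$ and $a^\top A_n(\xi)a=0$. Then $A_{n+1}(\xi)$ annihilates $(a,0)$, and reading its rows from the last one upwards gives $a=0$. So every $A_n(\xi)$ is positive definite. Conversely, a positive definite $A_n$ extends to a positive definite $A_{n+1}$ if $\xi_{n+1}$ is large. Hence the projection of $J$ onto the first $n$ coordinates is the open set on which $A_n$ is positive definite.

Put $M_0=\pi^{-1}(J)$. A continuous functional bounded above on $M_0$ vanishes on $\ker\pi$. It therefore equals $\ell\circ\pi$, where $\ell$ is continuous and so depends on finitely many coordinates. If $\ell\neq0$, it has no maximum on $J$.

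In all three cases, choose $x\notin M_0$ and then $\eta>0$ so small that $x\notin M:=M_0+\eta E$. The set $M$ is closed and convex. If $u=m+\eta v$ with $m\in M_0$ and $v\in E$, then

$$T_M(u)\supset T_{M_0}(m)\cup T_E(v).$$

If $T_E(v)\ne X$, it is a closed half-space, and it does not contain $T_{M_0}(m)$ because $m$ is not a support point. So the convex cone $T_M(u)$ is $X$. ■

**Remark 1.** In a locally convex space, $T_M(u)=X$ means that $u$ is not a support point. Thus for normed spaces Theorem 1 is due to Fonf (1994), and for Fréchet spaces it follows from Klee (1963) and Eidelheit's theorem. We included proofs of these cases to keep the argument self-contained. The vectors $y_n$ of Lemma 3 adapt the overcomplete sequences of Klee (1958b). Adding the ellipsoid $\eta E$ is what turns the absence of support points into a statement about tangent cones when local convexity is missing.

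**Theorem 2.** *For a metrizable topological vector space $X$, the following are equivalent:*

(i) *$X$ is a Banach space;*

(ii) *$M=\bigcap_{u\in M}(u+T_M(u))$ for every nonempty closed convex set $M\subset X$;*

(iii) *for some F-norm on $X$, every system satisfying (3) satisfies (2) with the same $\gamma$;*

(iv) *for some F-norm on $X$ and some modulus $\omega$, every convex inequality that passes the test has an $\omega$-error bound at some solution.*

*Proof.* Lemma 1 and (4) give (i) ⇒ (ii) and (i) ⇒ (iii). The implication (iii) ⇒ (iv) is obvious.

Suppose that (i) fails, and fix any F-norm and any modulus. By Kolmogorov's normability criterion, one of the following holds:

- $X$ contains a divergent Cauchy sequence;
- every $B_{1/n}$ contains an unbounded sequence;
- $X$ is not locally convex, so that for some $\delta>0$ there are vectors

$$v_n\in\operatorname{co}B_{1/n}\quad\text{with}\quad|v_n|\ge\delta.\tag{7}$$

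Each alternative is witnessed by countably many vectors. Their closed span $Z$ is separable and is not a Banach space. Theorem 1 gives a nonempty closed convex set $M\subsetneq Z$ with $T_M(u)=Z$ for all $u\in M$. So (ii) fails.

The set $M$ has empty interior in $Z$, since otherwise it would have a boundary point in $Z$ and a supporting hyperplane there. Let $Q=\operatorname{co}\{\pm e_k\mid k\ge1\}$, where $(e_k)$ has dense span in $Z$ and $\sum|e_k|<\infty$. This set is bounded, because it lies in a compact subset of the completion.

For $m\in M$ and $\varepsilon>0$, the set $\{h\in Z\mid|h|<\varepsilon,\ m+h\notin M\}$ is nonempty and open in $Z$. It therefore contains a positive multiple $h$ of an element of $Q$. The last point of $M$ on the segment $[m,m+h]$ is a $Q$-exit point within $\varepsilon$ of $m$. Lemma 4 now shows that (iv) fails. ■

For precompact solution sets the class of spaces is larger.

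**Theorem 3.** *For a metrizable topological vector space $X$, the following are equivalent:*

(i) *$X$ is a Fréchet space;*

(ii) *for some F-norm on $X$, every system with precompact $M$ satisfying (3) satisfies (2) with the same $\gamma$;*

(iii) *for some F-norm on $X$ and some modulus $\omega$, every system with precompact $M$ that passes the test has an $\omega$-error bound at some solution.*

*Proof.* (i) ⇒ (ii). Replacing $|\cdot|$ by $|\cdot|_c$, we may assume that the open balls are convex. The set $M$ is compact. Let $\varepsilon=d(x,M)>0$. By separation there are $x^*\in X^*$ and $u\in M$ with

$$\langle x^*,z\rangle>\max_Mx^*=\langle x^*,u\rangle\quad\text{for all }z\in x+B_\varepsilon.$$

So $x+B_\varepsilon$ misses $u+T_M(u)$, and (4) gives $\varepsilon\le\gamma r(x)$.

(ii) ⇒ (iii) is obvious.

(iii) ⇒ (i). Fix any F-norm and any modulus. If $X$ is incomplete, the counterexample in the proof of Theorem 2 can be built on the precompact set of Lemma 3.

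Suppose that $X$ is complete and not locally convex. Choose a closed separable subspace $Z$ within which (7) holds. Take $E\subset Z$ from Lemma 2, and compute $|\cdot|_c$ in $Z$.

If $Z^*$ annihilates some nonzero $e\in Z$, then $Q=[-e,e]$ lies in every $T_E(u)$, by Lemma 2(a). Every extreme point of $E$ is a $Q$-exit point. So Lemmas 2(b) and 4 give a counterexample.

If $Z^*$ separates points, let $Y=(Z,|\cdot|_c)$, $C=X$, and

$$S(x)=x-E\ \text{ for }x\in Z,\qquad S(x)=\emptyset\ \text{ otherwise}.$$

The graph is closed and convex, $M=E$, and $r=d_c(\cdot,E)$ on $Z$. If $k\in DS(u,0)(h)$, then $h\in Z$ and $h-k\in T_E(u)$, because this cone is closed in $Y$. By Lemma 2(a),

$$d(h,T_E(u))=d_c(h,T_E(u))\le|k|_c.$$

So the test is passed with $\gamma=1$.

Let $\bar x\in E$ and $0<\rho\le\delta$. Shortening the vectors in (7), we obtain $w_n\in Z$ with $|w_n|=\rho$ and $|w_n|_c\to0$. Then

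$$d_c(\bar x+w_n,E)\to0,\qquad\liminf_n d(\bar x+w_n,E)>0.\tag{8}$$

Indeed, if the second relation failed, compactness of $E$ would give a cluster point $w$ of $(w_n)$ with $|w|=\rho$ and $|w|_c=0$. Since $\rho$ is arbitrarily small, there is no $\omega$-error bound at $\bar x$. ■

We now return to Banach spaces and let the constant vary.

**Theorem 4.** *For a Banach space $X$, with distances measured in the norm, the following are equivalent:*

(i) *$\dim X<\infty$;*

(ii) *every system that passes the pointwise test has a local error bound at a dense set of points of $\operatorname{bd}M$;*

(iii) *for some modulus $\omega$, every convex inequality with $f$ Lipschitz and $M$ compact that passes the pointwise test has an $\omega$-error bound at some solution.*

*Proof.* (i) ⇒ (ii). Suppose first that $\operatorname{int}M=\emptyset$. The relative interior of $M$ is dense in $\operatorname{bd}M=M$. At a relative interior point $u$, the set $u+T_M(u)$ is the affine hull of $M$. Hence $d(x,M)=d(x-u,T_M(u))$ for $x$ near $u$, and (4) applies.

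Otherwise we may assume that $M$ contains the ball of radius $\rho>0$ about $0$. For $u\in\operatorname{bd}M$, a supporting functional at $u$ gives $d(tu,T_M(u))\ge t\rho$ for $t>0$. By (4), the sets

$$F_k=\{u\in\operatorname{bd}M\mid r((1+t)u)\ge t/k\text{ for all }t>0\},\qquad k\in\mathbb N,$$

cover $\operatorname{bd}M$.

These sets are closed. To see this, note that convexity of $C$ and $\operatorname{gr}S$ gives $r(\lambda x+(1-\lambda)m)\le r(x)$ for $m\in M$ and $\lambda\in[0,1]$. Let $F_k\ni u_j\to u$ and $0<s<t$. With $\lambda=(1+s)/(1+t)$ we can write

$$(1+s)u_j=\lambda(1+t)u+(1-\lambda)m_j,\qquad m_j\to0.$$

Thus $s/k\le r((1+t)u)$, and letting $s\uparrow t$ gives $u\in F_k$.

By Baire's theorem, the interiors of the sets $F_k$ relative to $\operatorname{bd}M$ have dense union. Let $\bar x$ be such an interior point of $F_k$. By continuity of the Minkowski functional of $M$, every $x\notin M$ near $\bar x$ has the form $(1+t)u$ with $t>0$, $u\in F_k$ and $\|u\|\le\|\bar x\|+1$. Then

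$$d(x,M)\le t\|u\|\le k(\|\bar x\|+1)\,r(x).$$

(ii) ⇒ (iii) is obvious.

(iii) ⇒ (i). Let $\dim X=\infty$ and fix $\omega$. Take a closed separable infinite-dimensional subspace $Z$ and the set $E\subset Z$ of Lemma 2. Let every tail of $(u_n)$ be dense in $E$. As $E$ has empty interior in $Z$, there are $z_n\in Z$ with $\|z_n\|\le n^{-2}$ and

$$x_n:=(1-1/n)u_n+z_n\notin E.$$

These points cluster at every point of $E$. Choose a decreasing sequence $\varepsilon_n\in(0,1]$ satisfying (6) with $M=E$.

For a unit functional $x^*\in Z^*$, the number $\sigma(x^*)=\max_Ex^*$ is positive. Let $\nu(x^*)$ be the least positive integer $k$ with $k\sigma(x^*)\ge1$. Define

$$g(z)=\sup_{\|x^*\|=1}\varepsilon_{\nu(x^*)}\,[\langle x^*,z\rangle-\sigma(x^*)]_+\quad(z\in Z),\qquad f(x)=\inf_{z\in Z}\{g(z)+\|x-z\|\}\quad(x\in X).$$

Both functions are convex and 1-Lipschitz, $f=g$ on $Z$, and $f\ge d(\cdot,Z)$. The solution set of $f\le0$ is therefore $E$.

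Let $u\in E$. If $T_E(u)=Z$, put $\gamma(u)=1$. Otherwise $T_E(u)=\{h\in Z\mid\langle x^*,h\rangle\le0\}$ for a unit functional with $\langle x^*,u\rangle=\sigma(x^*)$, and we put $\gamma(u)=1/\varepsilon_{\nu(x^*)}\ge1$. In both cases $d(z-u,T_E(u))\le\gamma(u)g(z)$ for $z\in Z$. It follows that

$$d(x-u,T_E(u))\le\gamma(u)f(x)\quad\text{for all }x\in X.$$

Taking $x=u+th$, dividing by $t$ and letting $t\downarrow0$, we obtain the pointwise test.

On the other hand,

$$\langle x^*,x_n\rangle-\sigma(x^*)\le n^{-2}-\sigma(x^*)/n.$$

The right side is at most $1$, and it is nonpositive unless $\nu(x^*)>n$. Hence $f(x_n)\le\varepsilon_n$. By (6), there is no $\omega$-error bound at any point of $E$. ■

**Remark 2.** In the last example the pointwise test is equivalent to $N_E(u)\cap B_{X^*}\subset\gamma(u)\,\partial f(u)$, where $N_E(u)$ is the normal cone. So the strong basic constraint qualification of Zheng and Ng (2003) holds at every solution. By Theorem 4(ii), failure of the error bound at every solution cannot occur in a finite-dimensional example of this kind.

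The same phenomenon occurs for two sets, the setting of Corollary 1 in Song (2007).

**Corollary 1.** *Every infinite-dimensional Banach space contains a closed convex set $C$ and a closed hyperplane $D$, with $M=C\cap D$ nonempty and compact, such that:*

(a) *for every $u\in M$ there is $\gamma_u$ with $d(\cdot,T_M(u))\le\gamma_u\max\{d(\cdot,T_C(u)),d(\cdot,T_D(u))\}$;*

(b) *no inequality $d(\cdot,M)\le\gamma\max\{d(\cdot,C),d(\cdot,D)\}$ holds on a neighborhood of any point of $M$.*

*Proof.* Write $X=D\oplus\mathbb Re$ and use the equivalent norm $\|z\|+|s|$ of $z+se$. Construct $f$ on $D$ as above with $\omega(t)=t$, and put $C=\{z+se\mid s\ge f(z)\}$. Since $d(z,C)\le f(z)$ for $z\in D$, we have (b).

For $h\in D$ we have $d(h+se,D)=|s|$ and $d(h+se,T_C(u))\ge f'(u,h)-s$, while

$$d(h+se,T_M(u))\le\gamma(u)f'(u,h)+|s|.$$

So (a) holds with $\gamma_u=2\gamma(u)+1$. ■

## 4. Applications to convex inequalities in quasi-normed spaces

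Let $0<p\le1$, and let $\|\cdot\|$ be a *$p$-norm* on $X\ne\{0\}$. This means that it is absolutely homogeneous and that $\|\cdot\|^p$ is an F-norm. In this section the distances in $X$ are measured by $\|\cdot\|$, and (4) remains valid.

Let $B$ be the closed unit ball, let $\|\cdot\|_c$ be the Minkowski functional of $\operatorname{co}B$, and let $d_c$ be the distance it defines. Put

$$\kappa(X)=\sup\{\|v\|\mid v\in\operatorname{co}B\}\in[1,\infty].$$

Then $\kappa(X)=1$ if and only if $\|\cdot\|$ is a norm, and $\kappa(X)<\infty$ if and only if $X$ is locally convex.

**Theorem 5.** *Let $X$ be a complete $p$-normed space.*

(a) *If $\kappa(X)<\infty$, every system that passes the test with constant $\gamma$ has a global error bound with constant $\kappa(X)\gamma$.*

(b) *Suppose that $X$ is separable and $X^*$ separates points. Then there is a 1-Lipschitz convex function $f$ with compact solution set which passes the test with $\gamma=1$ and whose best global error bound constant is $\kappa(X)$. If $\kappa(X)=\infty$, it has no $\omega$-error bound at any solution, for any modulus $\omega$.*

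*Proof.* (a) We have $\|\cdot\|_c\le\|\cdot\|\le\kappa(X)\|\cdot\|_c$, so $(X,\|\cdot\|_c)$ is a Banach space. By Lemma 1 and (4),

$$d(x,M)\le\kappa(X)\,d_c(x,M)=\kappa(X)\sup_{u\in M}d_c(x-u,T_M(u))\le\kappa(X)\,\gamma\, r(x).$$

(b) Take $E$ from Lemma 2, applied with the F-norm $\|\cdot\|^p$, and put $f=d_c(\cdot,E)$. This function is convex and 1-Lipschitz, with solution set $E$. For $u\in E$, Lemma 2(a) gives

$$f'(u,h)=\inf_{t>0}t^{-1}d_c(u+th,E)=d_c(h,T_E(u))=d(h,T_E(u)).$$

So the test is passed with $\gamma=1$.

For $v\ne0$, the ratio $d(sv,E)/f(sv)$ tends to $\|v\|/\|v\|_c$ as $s\to\infty$. The best constant is thus at least $\kappa(X)$, and (a) gives equality. If $\kappa(X)=\infty$, the last assertion follows from (8). ■

For example, in $\ell_p$ with $p<1$ one may take for $f$ the $\ell_1$-distance to the ellipsoid $\{x\mid\sum4^kx_k^2\le1\}$.

Finally, we treat finitely many linear inequalities.

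**Theorem 6.** *Let $X$ be $p$-normed, let $m\ge2$, and let $f=\max\{f_1,\dots,f_m\}$ with each $f_i$ continuous and affine. If the inequality $f\le0$ is solvable and passes the test with constant $\gamma$, then*

$$d(x,M)\le(m-1)^{1/p-1}\,\gamma\,[f(x)]_+\quad\text{for all }x\in X.$$

*In $X=\ell_p^{m-1}$ the factor $(m-1)^{1/p-1}$ cannot be reduced.*

*Proof.* Pass to the quotient of $X$ by the common kernel of the linear parts of the $f_i$. This changes none of the distances involved. We may thus assume that these linear parts span $X^*$ and that $1\le n:=\dim X\le m$.

If $n=m$, all $f_i$ vanish at some point $u$. Then $M=u+T_M(u)$ and $f(x)=f'(u,x-u)$, so the test at $u$ is the error bound with constant $\gamma$.

Let $n\le m-1$. By Carathéodory's theorem, a boundary point $v$ of the compact set $\operatorname{co}B$ is a convex combination of $n$ points of $B$, with weights $\lambda_i$. Hence $\|v\|^p\le\sum\lambda_i^p\le n^{1-p}$. So $\kappa(X)\le n^{1/p-1}$, and Theorem 5(a) applies.

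For sharpness, let $n=m-1$, $X=\ell_p^n$ and $L>0$, and put

$$f_i(x)=L\Big(x_i-\frac1n\Big)-1\quad(i\le n),\qquad f_m(x)=1-\sum_{i=1}^nx_i.$$

As $L\to\infty$, the solution set shrinks to the point $(1/n,\dots,1/n)$. Thus $d(0,M)\to n^{1/p-1}$, while $f(0)=1$.

Since $f_1+\dots+f_n+Lf_m=-n$, the constraints are never all active. Let $u\in\operatorname{bd}M$, $h\in X$ and $s=[f'(u,h)]_+$. Subtract $s/L$ from $h_i$ for each active $i\le n$. If $f_m$ is active, also add $s(1+n/L)$ to $h_j$ for one inactive $j\le n$. The resulting vector satisfies all the linearized active constraints, so it lies in $T_M(u)$. The test is therefore passed with the constant

$$\big((1+n/L)^p+nL^{-p}\big)^{1/p},$$

which tends to $1$ as $L\to\infty$. ■
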